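\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tho}{\theta_{\mathrm o}}
\newcommand{\muo}{\mu_{\mathrm o}}
\newcommand{\num}{\mathrm{num}}
\newcommand{\den}{\mathrm{den}}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\sech}{sech}

\title{When Falsification Verifies:\\ Extrapolating Causal Effects without Assuming a Valid Study}
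\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observational estimates are often checked against a \textit{Randomized Controlled Trial} (RCT) in the subgroups it enrolled, and then used in subgroups it excluded. Guarantees for this practice typically assume that some estimator is valid, or that the bias has a known form. We prove that the check can itself supply the guarantee, when subgroups share an unknown causal structure and their mechanisms vary at random. Our meta-algorithm has finite-sample coverage even if every candidate estimator is biased. If one candidate is a valid ratio estimator, such as a do-calculus formula on discrete data, a single validation subgroup of size $n$ gives intervals of length $n^{-1/2+o(1)}$. No constant depends on the number of hidden variables or on how they act. For a stratified estimator we find the optimal length, $n^{-1/2+(c^*+o(1))/\log\log n}$, with $c^*$ explicit. For exchangeable subgroups and 95\% coverage, the excess over the parametric rate disappears exactly when there are at least seven validation subgroups. Finally, we show that nonparametric covariate adjustment must be checked conditionally on the covariates, because its average bias can vanish on an open set of mechanisms without vanishing elsewhere.
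\end{abstract}

\section{Introduction}

Treatment decisions are routinely made for patients whom no trial enrolled. The evidence for these patients is observational, and a common way to build trust in it is to show that the same analysis reproduces an RCT in a related population.

\begin{example}[\textit{Relapsed and newly diagnosed myeloma, after \cite{hussain22}}]
A trial measures the effect of a therapy in relapsed patients. A registry contains both relapsed and newly diagnosed patients. Suppose that an analysis of the registry matches the trial among relapsed patients, up to sampling error. How large can its bias be among the newly diagnosed?
\end{example}

Hussain, Oberst, Shih and Sontag \cite{hussain22} call the first effect a \textit{validation effect} and the second an \textit{extrapolated effect}. They discard the estimators that disagree with the trial and report an interval containing all the remaining confidence intervals. Its coverage rests on the assumption that at least one estimator is valid in every subgroup. The trial can shorten this interval, but the union of all the intervals would already have correct coverage. The theory therefore does not say that passing the test is evidence of validity.

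In the worst case it is not, since confounding may be absent in exactly the subgroups that the trial covers \cite[Example A.2]{hussain22}. The usual reply, familiar from the faithfulness assumption, is that such coincidences have probability zero when mechanisms are drawn at random \cite{meek}. But a finite trial only shows that a bias is small, and near-coincidences become common as causal graphs grow \cite{uhler}. A useful guarantee has to be uniform over the hidden part of the graph, whose size nobody knows.

\textit{We show that agreement with a trial certifies an extrapolated effect at nearly the parametric rate, uniformly over the hidden structure.} The main step is an inequality that holds in every dimension. It implies that a discrepancy which is at most $\eps$ in a fixed fraction of subgroups is at most $\eps^{1-o(1)}$ in nearly all of them (Theorem~\ref{thm:prop}). This leads to a meta-algorithm that widens the interval of each surviving estimator and reports the \textit{intersection} (Theorem~\ref{thm:alg}). One consequence is that a trial in a single subgroup can replace knowledge of the causal graph (Corollary~\ref{cor:graph}).

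We then show that the widening is optimal, including the constant in its exponent (Theorem~\ref{thm:opt}). The last three results examine the assumptions. The rate persists for independent mechanisms with irregular distributions (Theorem~\ref{thm:indep}). A near-parametric rate persists when only the validation subgroup is random and an adversary picks a nearby extrapolated subgroup (Theorem~\ref{thm:adv}). The guarantee fails if a nonparametrically adjusted estimator is compared with the trial only through group averages (Theorem~\ref{thm:fail}).

\section{Setup and Motivating Examples}

\subsection{Notation and Assumptions}

Let $A\in\{0,1\}$ be a treatment, with potential outcomes $Y_0,Y_1\in[0,1]$ and observed outcome $Y=Y_A$. We write $W$ for a complete record, including hidden and counterfactual variables. If datasets have different populations, $W$ holds one patient from each, and $Y_0,Y_1$ refer to the target population. The RCT covers subgroups $1,\dots,m$, and the index $\mathrm o$ denotes an extrapolated subgroup.

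\begin{assumption}[Shared structure]\label{as:structure}
There are an integer $N$ and a Markov kernel $\mathsf M$, common to all subgroups, with the following property. Each subgroup has a parameter $\theta\in\R^N$, and its records are generated by
\[
Z\sim\cN(\theta,I_N),\qquad W\sim\mathsf M(\cdot\mid Z).
\]
\end{assumption}

We write $\E_\theta$ for expectation under this law, and $\tau(\theta)=\E_\theta[Y_1-Y_0]$. Neither $N$ nor $\mathsf M$ is known, and $\mathsf M$ need only be measurable.

Call a distribution \textit{$\sigma$-log-concave} if it has a density $e^{-V}$ such that $V(\theta)-|\theta|^2/2\sigma^2$ is convex, with the value $+\infty$ allowed. Every nondegenerate Gaussian with covariance at most $\sigma^2I$ qualifies, so $\sigma$ is an upper bound on heterogeneity. Fix a continuous concave function $\omega:[0,1]\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$.

\begin{assumption}[Random mechanisms]\label{as:random}
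The parameters $\theta_1,\dots,\theta_m,\tho$ are independent. The first $m$ have a common $\sigma$-log-concave law $\mu$. The law $\muo$ of $\tho$ satisfies $\muo(S)\le\omega(\mu(S))$ for all Borel sets $S$.
\end{assumption}

The choice $\omega(u)=u$ makes the subgroups exchangeable. Other choices allow systematic differences. The function $\min(1,\Gamma u)$ allows any density ratio up to $\Gamma$. If $\mu$ is Gaussian with covariance $\sigma^2I$, then $\Phi(\Phi^{-1}(u)+R/\sigma)$ allows any shift of length at most $R$, where $\Phi$ is the normal CDF. A \textit{model} is a tuple $(N,\mathsf M,\mu,\muo)$, and the analyst knows only $\sigma$ and $\omega$. Coverage probabilities refer to both the draw of the parameters and the sampling of patients.

\begin{example}[Causal networks with hidden variables]\label{ex:bn}
Take any causal Bayesian network with finite-valued variables, some of them hidden. For a variable $V$ with values $1,\dots,c$ and a parent configuration $x$, introduce coordinates $Z_{V,x,j}$ for $j<c$. Let $V$ be the first $j$ with $Z_{V,x,j}>0$, or $c$ if there is none. Then $\P(V=j\mid V\ge j,x)=\Phi(\theta_{V,x,j})$, so $\theta$ ranges over all positive conditional probability tables. Thus a common graph is enough for Assumption~\ref{as:structure}.

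Suppose that the rows of the tables are independent and uniform, or Dirichlet with parameters at least one. The coordinates of $\theta$ are then independent, with densities proportional to $\Phi^{a-1}(1-\Phi)^{b-1}\Phi'$ for some $a,b\ge1$. Hence $\mu$ is $1$-log-concave, whatever the size of the network. Continuous structural equation models are also covered, when subgroups differ in the means of their Gaussian noise terms.
\end{example}

\subsection{Discrepancies of Biased Estimators}

We next describe the quantities that the trial is asked to check.

\begin{definition}[Discrepancy]
Let $X$ and $h_1,\dots,h_r$ be functions of $W$, with $|h_j|\le1$. Let $p$ be a polynomial of degree at most $d$ whose coefficients have absolute sum at most one. We call
\[
B(\theta)=\E_\theta\big|p\big(\E_\theta[h_1\mid X],\dots,\E_\theta[h_r\mid X]\big)\big|\in[0,1]
\]
a \textit{discrepancy of degree $d$}. It is \textit{marginal} if $X$ is constant.
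\end{definition}

There are $K$ candidate estimators, fixed in advance. Candidate $k$ estimates an observational quantity $\tau^{(k)}(\theta)$. We require a discrepancy $B_k$ of degree $d$ and a function $q_k\ge0$ such that
\begin{equation}\label{eq:link}
q_k(\theta)\,|\tau^{(k)}(\theta)-\tau(\theta)|\le B_k(\theta)\quad\text{for all }\theta .
\end{equation}
We call the candidate \textit{valid} if $B_k\equiv0$. As the next two examples show, \eqref{eq:link} holds whether or not the causal assumptions behind the estimator are true.

\begin{example}[Ratio estimators]\label{ex:ratio}
Let $\tau^{(k)}=\num_k/\den_k$, where both terms are polynomials in the means of observable variables bounded by one. This covers stratification and front-door adjustment on discrete variables, as well as linear regression and two-stage least squares on bounded variables. After multiplying both polynomials by a small constant, \eqref{eq:link} holds with $q_k=|\den_k|$ and the marginal discrepancy $B_k=|\num_k-\den_k\,\tau|$. Estimating $B_k$ requires only the subgroup effects published by the trial.
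\end{example}

\begin{example}[Nonparametric adjustment]\label{ex:adjust}
Consider a single population with arbitrary covariates $X$ and propensity score $\pi(X)\in[\eta,1-\eta]$. Let $g_a(X)=\E[Y\mid A=a,X]$ and $\tau^{(k)}=\E[g_1(X)-g_0(X)]$. The conditional bias $b(X)=g_1(X)-g_0(X)-\E[Y_1-Y_0\mid X]$ satisfies
\[
\pi(1-\pi)b=(1-\pi)\E[AY\mid X]-\pi\E[(1-A)Y\mid X]-\pi(1-\pi)\E[Y_1-Y_0\mid X].
\]
Since $\pi=\E[A\mid X]$ and $1-\pi=\E[1-A\mid X]$, the quantity $B_k=\frac13\E[\pi(1-\pi)|b|]$ is a discrepancy of degree three. It satisfies \eqref{eq:link} with $q_k=\eta(1-\eta)/3$.
\end{example}

\subsection{Propagation of Agreement across Subgroups}

\begin{theorem}[Propagation of agreement]\label{thm:prop}
Fix $d\ge1$, $\sigma>0$, $\lambda>1$ and $\zeta\in(0,1)$. There is a nondecreasing function $\Psi$, given in \eqref{eq:psi} and depending only on these four numbers, such that
\begin{equation}\label{eq:prop}
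\mu\big(B>\Psi(\eps)\big)\le\mu(B>\eps)^\lambda+\zeta
\end{equation}
for every $N$ and $\mathsf M$, every $\sigma$-log-concave $\mu$, every discrepancy $B$ of degree $d$ and every $\eps\ge0$. As $\eps\to0$,
\begin{equation}\label{eq:rate}
\Psi(\eps)\le\eps\exp\left\{\big(2\arccosh(2\lambda-1)+o(1)\big)\frac{\log(1/\eps)}{\log\log(1/\eps)}\right\}.
\end{equation}
\end{theorem}

All proofs are in Appendix~\ref{app:proofs}. The model for \eqref{eq:prop} is an inequality of Nazarov, Sodin and Volberg \cite{nsv} for polynomials, whose constant grows exponentially with the degree. In Example~\ref{ex:bn} the degree can grow with the number of hidden variables, and a conditional discrepancy is not a polynomial at all. We show that on any segment of bounded length, a discrepancy is nevertheless comparable, down to scale $\eps$, to the norm of a vector-valued polynomial of degree about $2\log(1/\eps)/\log\log(1/\eps)$. Localization reduces the theorem to such segments.

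\section{Meta-Algorithm for Certified Extrapolation}

Algorithm~\ref{alg:main} takes ordinary confidence bounds as input. We require an event $\mathcal E$, of probability at least $1-\alpha_0$, on which for all $k\le K$ and $i\le m$,
\begin{equation}\label{eq:inputs}
B_k(\theta_i)\le\hat B_{ki},\qquad 0\le\hat q_k\le q_k(\tho),\qquad \tau^{(k)}(\tho)\in[\hat L_k,\hat U_k].
\end{equation}

\begin{algorithm}[t]
\caption{Extrapolated Certified Confidence Sets}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} Tolerance $\eps$, function $\Psi$, and the bounds in \eqref{eq:inputs}.
\STATE \textbf{Initialize:} $\hat C\gets[-1,1]$
\FOR{$k=1$ \textbf{to} $K$}
\IF{$\max_{i\le m}\hat B_{ki}\le\eps$ and $\hat q_k>0$}
\STATE $\hat C\gets\hat C\cap\big[\hat L_k-\Psi(\eps)/\hat q_k,\ \hat U_k+\Psi(\eps)/\hat q_k\big]$
\ENDIF
\ENDFOR
\STATE \textbf{Return:} $\hat C$
\end{algorithmic}
\end{algorithm}

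For ratio estimators these bounds are explicit. Suppose that, within each subgroup it covers, every trial arm and every observational sample has at least $n$ patients. Let $r$ be the total number of means to be estimated. By Hoeffding's inequality, with probability $1-\alpha_0$ all of them are estimated within
\[
\Delta_n=\sqrt{2\log(2r/\alpha_0)/n}.
\]
The plug-in values of $\num_k$, $\den_k$ and $B_k$ are then accurate within $d\Delta_n$. Let $\hat B_{ki}$ be the plug-in value plus $d\Delta_n$. Let $\hat q_k$ be the positive part of the plug-in value of $|\den_k|$ minus $d\Delta_n$. Let $[\hat L_k,\hat U_k]$ be the range of ratios compatible with these errors, or $\R$ if $\hat q_k=0$. We call these the \textit{plug-in inputs}.

The error of the algorithm is governed by
\begin{equation}\label{eq:beta}
\beta(\lambda)=\max_{0\le u\le1}(1-u)^m\,\omega(u^\lambda),
\end{equation}
which is continuous and decreases strictly to zero as $\lambda\to\infty$.

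\begin{theorem}[Properties of Algorithm~\ref{alg:main}]\label{thm:alg}
Let Assumptions~\ref{as:structure} and~\ref{as:random} hold, and take $\Psi$ from Theorem~\ref{thm:prop}.
\begin{enumerate}
\item For every fixed $\eps$, whether or not any candidate is valid,
\[
\P\big(\tau(\tho)\notin\hat C\big)\le\alpha_0+K\big(\beta(\lambda)+\omega(\zeta)\big).
\]
\item If each candidate uses its own tolerance $\eps_k=\max_i\hat B_{ki}$, the same bound holds with $\beta(\lambda)$ replaced by $m\int_0^1(1-u)^{m-1}\omega(u^\lambda)\,du$.
\item Use ratio estimators and plug-in inputs, with $\alpha_0=1/n$ and $\eps=2d\Delta_n$, and fix $q_0>0$. If candidate $k$ is valid, then on $\mathcal E\cap\{q_k(\tho)\ge q_0\}$ the length of $\hat C$ is at most
\[
n^{-1/2+(\arccosh(2\lambda-1)+o(1))/\log\log n},
\]
where the $o(1)$ term is uniform over models.
\end{enumerate}
\end{theorem}

The first point gives any desired coverage, even with $m=1$, by taking $\lambda$ large and $\zeta,\alpha_0$ small. The second lets a slightly biased estimator contribute, with a widening that reflects its observed discrepancy. The third bounds the cost of not assuming validity by a factor $n^{o(1)}$.

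\begin{remark}
Fix $\gamma>0$. For any $\lambda$ and $\zeta$, \eqref{eq:rate} gives $\Psi(\eps)\le\eps^{1-\gamma}$ for small $\eps$. Replacing $\Psi(\eps)$ by $\eps^{1-\gamma}$ in the third point therefore gives coverage tending to one, without knowledge of $\sigma$ or $\omega$.
\end{remark}

\begin{corollary}[A trial in place of the graph]\label{cor:graph}
In Example~\ref{ex:bn}, fix the observed variables and let the graph and the hidden variables be unknown. Let Assumption~\ref{as:random} hold with $m=1$, and fix $\alpha,p_0\in(0,1)$. For $n\ge2/\alpha$ there is an interval with coverage at least $1-\alpha$, whether or not the effect is identifiable. Suppose that the identification algorithm of \cite{shpitser} succeeds on the true graph. Then, outside an event of probability $1/n$, the length is at most $n^{-1/2+O(1/\log\log n)}$ whenever all observed cell probabilities in the extrapolated subgroup exceed $p_0$. The constant does not depend on the graph.
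\end{corollary}

\section{Optimal Length of Certified Intervals}

We now ask whether any procedure can do better. Let $X$ take values in a fixed finite set $\mathcal X$, and let the only candidate be the estimator that stratifies on $X$. The trial has $n$ patients per arm in each validation subgroup. The observational samples can have any size of at least $n$. Each dataset records $(X,A,Y)$.

A sequence of confidence sets $C_n$ is \textit{honest} if $\limsup_n\sup\P(\tau(\tho)\notin C_n)\le\alpha$, where the supremum is over all models. Fix $0<p_0\le1/(2|\mathcal X|)$. Let $\mathcal V$ be the class of models in which the candidate is valid and $\P_\theta(X=x,A=a)\ge p_0$ for all $\theta,x,a$. A length $r_n$ is \textit{attainable} if some honest sequence satisfies $\sup_{\mathcal V}\P(|C_n|>r_n)\to0$, where $|C_n|$ is Lebesgue measure.

\begin{theorem}[Optimal length]\label{thm:opt}
Fix $m$, $\sigma$, $\omega$ and $\alpha\in(0,1)$.
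\begin{enumerate}
\item If $\beta(1)>\alpha$, let $\lambda^*>1$ solve $\beta(\lambda^*)=\alpha$ and put $c^*=\arccosh(2\lambda^*-1)$. Then
\[
r_n=n^{-1/2+c/\log\log n}
\]
is attainable for every $c>c^*$ and for no $c<c^*$.
\item If $\beta(1)<\alpha$, every $r_n$ with $\sqrt n\,r_n\to\infty$ is attainable.
\end{enumerate}
\end{theorem}

For exchangeable subgroups, $\beta(\lambda)=m^m\lambda^\lambda/(m+\lambda)^{m+\lambda}$. At $\alpha=0.05$, the values of $c^*$ for $m=1,\dots,6$ are about $3.2$, $2.0$, $1.4$, $1.1$, $0.8$ and $0.5$. Since $6^6/7^7>0.05>7^7/8^8$, the second case applies exactly when $m\ge7$.

\begin{remark}\label{rem:sigma}
The second case is elementary and does not use the shared structure. The first case does use it. Although $c^*$ does not depend on $\sigma$, no $r_n\to0$ is attainable in that case if honesty is required over all $\sigma$ at once.
\end{remark}

\section{Varying the Assumptions}

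\subsection{Mechanisms without Log-Concavity}

When mechanisms vary independently of one another, the shape of their distributions matters little.

\begin{theorem}\label{thm:indep}
Let $\mu=\bigotimes_j\mu_j$ be a product over blocks of coordinates. Suppose each $\mu_j$ has a density in $[1/M,M]$ with respect to some $\sigma$-log-concave law. For each $a\in(0,1)$ there is a function $\tilde\Psi(\eps)\le\eps^{1-O(1/\log\log(1/\eps))}$, depending only on $(d,\sigma,M,a)$, such that every discrepancy of degree $d$ satisfies
\[
\mu(B\le\eps)\ge a\quad\Longrightarrow\quad\mu\big(B>\tilde\Psi(\eps)\big)\le a .
\]
With this $\mu$ in Assumption~\ref{as:random} and $\tilde\Psi$ in Algorithm~\ref{alg:main}, the coverage is at least $1-\alpha_0-K\omega(a)$.
\end{theorem}

The bound $M$ applies to each block separately, so the overall density ratio can be exponential in the number of blocks. In Example~\ref{ex:bn}, it is enough that the rows be independent with densities bounded above and below relative to the uniform law.

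\subsection{Adversarially Chosen Subgroups}

Trials exclude patients for a reason, so one may be unwilling to treat the extrapolated subgroup as a random draw. A random perturbation of the validation subgroup is enough to certify all nearby subgroups simultaneously.

\begin{theorem}\label{thm:adv}
Let $\mu=\cN(\bar\theta,\sigma^2I_N)$ and let $B$ be a marginal discrepancy of degree $d$. For every $R>0$ and $\alpha,\gamma\in(0,1)$ there is $\eps_0>0$, depending only on $(d,\sigma,R,\alpha,\gamma)$, such that for $0<\eps<\eps_0$,
\[
\mu\Big\{\theta:\ B(\theta)\le\eps\ \text{ and }\sup_{|\xi|\le R}B(\theta+\xi)>\eps^{1-\gamma}\Big\}\le\alpha .
\]
\end{theorem}

\subsection{Comparing Only Group Averages}

Example~\ref{ex:adjust} checks the conditional bias. The test in \cite{hussain22} instead compares group averages of adjusted estimators. For finite $\mathcal X$ this suffices, by Example~\ref{ex:ratio}. For continuous covariates it does not.

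\begin{theorem}\label{thm:fail}
There is a kernel with $N=1$, two continuous covariates, one hidden binary confounder and propensity scores in $[1/3,2/3]$, for which the bias of nonparametric adjustment is exactly zero for all $\theta\le0$ and strictly positive for all $\theta>0$.
\end{theorem}

Take $\mu=\muo$ Gaussian with $\mu(\theta>0)=1/(m+1)$. With probability $m^m/(m+1)^{m+1}$, the estimator is then consistent for every validation effect and inconsistent for the extrapolated effect. This is the largest probability possible for independent, identically distributed subgroups, and it equals $1/4$ when $m=1$.

\section{Related Work}

\textbf{Benchmarking against trials} Our setting comes from \cite{hussain22}. Later work tests conditional effects \cite{hussain23} and allows a tolerance for bias \cite{debartolomeis}. The guarantees of these tests concern the support of the trial. Theorems~\ref{thm:prop} and~\ref{thm:fail} give a reason to prefer conditional comparisons when the aim is to go beyond it. Kallus, Puli and Shalit \cite{kallus} extrapolate by assuming a parametric form for the bias. Wang et al.\ \cite{wang} carry an observed discrepancy to a new indication as a sensitivity analysis. We derive how far such a discrepancy must be inflated.

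\textbf{Inference with several candidate analyses} Unions of intervals are valid when some candidate is assumed correct \cite{kang,hussain22}. Other methods weight candidates by their testable implications \cite{bhattacharya}, or use experimental data to choose an adjustment set \cite{triantafillou}. Our coverage guarantee is finite-sample and allows all candidates to be wrong.

\textbf{Generic mechanisms} Exact cancellations are atypical in many classes of networks \cite{meek,boeken}. Freni, Henckel and Weichwald \cite{freni} check identification formulas in a given graph at randomly drawn parameters, which is close in spirit to the case $\eps=0$ of Theorem~\ref{thm:prop}. Random mechanisms across environments are used in \cite{karlsson} to detect confounding. Qualitative genericity does not give uniform inference \cite{robins}, and strong faithfulness often fails in large graphs \cite{uhler}. Our results are consistent with these facts. They allow a nonzero bias to be tiny, and show that it is then likely to be tiny in other subgroups too.

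\textbf{Remez inequalities} We use the localization lemma \cite{ls,kls} and a one-dimensional lemma from \cite{nsv}. That paper proves the polynomial version of \eqref{eq:prop}, with the sharp Chebyshev constant, and notes that the method applies to other classes with a Remez inequality. A version for bounded analytic functions on a Euclidean ball is in \cite{nsv2}. Balancing truncation error against polynomial growth is standard in analytic extrapolation \cite{demanet}. The proof of Theorem~\ref{thm:adv} borrows the device of rotating two Gaussian vectors, as used by Kane \cite{kane}. To our knowledge, the inequality for discrepancies, the optimal length and the example in Theorem~\ref{thm:fail} are new.

\section{Discussion and Limitations}

We have shown that, under random variation of mechanisms, reproducing a trial is enough to justify extrapolation, however complex the hidden confounding. Our assumptions are different from those of \cite{hussain22}, and neither set implies the other. Coverage is averaged over mechanisms, as for a prediction interval in random-effects meta-analysis. It does not protect against a source of bias that is structurally absent from the trial population, or against candidates tuned to match the trial.

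The results are theoretical. The factor $n^{c^*/\log\log n}$ is subpolynomial but approaches that behavior very slowly, and with one or two validation subgroups our intervals will often be uninformative at realistic sample sizes. Theorem~\ref{thm:opt} shows that this asymptotic cost cannot be avoided, and that additional validation subgroups reduce it quickly. We have found the sharp constant only for a single stratified estimator. Finally, Example~\ref{ex:adjust} needs an upper confidence bound on a conditional discrepancy. Such a bound requires individual-level trial data and regularity conditions, and we have treated it as an input.

\begin{thebibliography}{99}\small
\bibitem{bhattacharya} R. Bhattacharya, I. Ocelli and T. Westling. Robust weighted triangulation of causal effects under model uncertainty. arXiv:2603.01119, 2026.
\bibitem{boeken} P. Boeken, P. Forr\'e and J. M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004, 2024.
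\bibitem{debartolomeis} P. De Bartolomeis, J. Abad, K. Donhauser and F. Yang. Detecting critical treatment effect bias in small subgroups. arXiv:2404.18905, 2024.
\bibitem{demanet} L. Demanet and A. Townsend. Stable extrapolation of analytic functions. \textit{Foundations of Computational Mathematics}, 19, 2019.
\bibitem{freni} F. Freni, L. Henckel and S. Weichwald. Verifying formulas for interventional distributions. arXiv:2607.13883, 2026.
\bibitem{hussain22} Z. Hussain, M. Oberst, M.-C. Shih and D. Sontag. Falsification before extrapolation in causal effect estimation. \textit{NeurIPS}, 2022.
\bibitem{hussain23} Z. Hussain, M.-C. Shih, M. Oberst, I. Demirel and D. Sontag. Falsification of internal and external validity in observational studies via conditional moment restrictions. \textit{AISTATS}, 2023.
\bibitem{kallus} N. Kallus, A. M. Puli and U. Shalit. Removing hidden confounding by experimental grounding. \textit{NeurIPS}, 2018.
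\bibitem{kane} D. M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. \textit{Computational Complexity}, 20, 2011.
\bibitem{kang} H. Kang, Y. Lee, T. T. Cai and D. S. Small. Two robust tools for inference about causal effects with invalid instruments. \textit{Biometrics}, 78, 2022.
\bibitem{kls} R. Kannan, L. Lov\'asz and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \textit{Discrete \& Computational Geometry}, 13, 1995.
\bibitem{karlsson} R. Karlsson and J. Krijthe. Detecting hidden confounding in observational data using multiple environments. \textit{NeurIPS}, 2023.
\bibitem{ledoux} M. Ledoux. \textit{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem{ls} L. Lov\'asz and M. Simonovits. Random walks in a convex body and an improved volume algorithm. \textit{Random Structures \& Algorithms}, 4, 1993.
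\bibitem{meek} C. Meek. Strong completeness and faithfulness in Bayesian networks. \textit{UAI}, 1995.
\bibitem{nsv} F. Nazarov, M. Sodin and A. Volberg. The geometric Kannan--Lov\'asz--Simonovits lemma, dimension-free estimates for volumes of sublevel sets of polynomials, and distribution of zeroes of random analytic functions. arXiv:math/0108212, 2001.
\bibitem{nsv2} F. Nazarov, M. Sodin and A. Volberg. Local dimension-free estimates for volumes of sublevel sets of analytic functions. arXiv:math/0108213, 2001.
\bibitem{pratt} J. W. Pratt. Length of confidence intervals. \textit{JASA}, 56, 1961.
\bibitem{robins} J. M. Robins, R. Scheines, P. Spirtes and L. Wasserman. Uniform consistency in causal inference. \textit{Biometrika}, 90, 2003.
\bibitem{shpitser} I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. \textit{AAAI}, 2006.
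\bibitem{triantafillou} S. Triantafillou and G. Cooper. Learning adjustment sets from observational and limited experimental data. \textit{AAAI}, 2021.
\bibitem{uhler} C. Uhler, G. Raskutti, P. B\"uhlmann and B. Yu. Geometry of the faithfulness assumption in causal inference. \textit{Annals of Statistics}, 41, 2013.
\bibitem{wang} S. V. Wang et al. A benchmark, expand, and calibration (BenchExCal) trial emulation approach for using real-world evidence to support indication expansions. \textit{Clinical Pharmacology \& Therapeutics}, 2025.
\bibitem{witsenhausen} H. S. Witsenhausen. On sequences of pairs of dependent random variables. \textit{SIAM Journal on Applied Mathematics}, 28, 1975.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Known results used in the proofs}

We write $T_D$ for the Chebyshev polynomial of degree $D$. It satisfies $|T_D|\le1$ on $[-1,1]$ and $T_D(x)=\cosh(D\arccosh x)$ for $x\ge1$. Throughout, $\lambda>1$.

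\textbf{Remez inequality.} If $P$ is a real polynomial of degree at most $D$ and $S$ is a measurable subset of an interval $I$ with $|S|\ge|I|/\lambda>0$, then $\sup_I|P|\le T_D(2\lambda-1)\sup_S|P|$. By applying linear functionals, the same holds for polynomials with coefficients in a real normed space.

\textbf{Dilation lemma} \cite[\S1]{nsv}. Let $\nu$ be a probability measure with a log-concave density that is positive inside an interval $J$ and zero outside it. For measurable $S\subset J$, let $S_\lambda$ be the set of $t\in S$ such that $|I\setminus S|\le|I|/\lambda$ for every interval $I$ with $t\in I\subset J$. Then $\nu(S_\lambda)\le\nu(S)^\lambda$.

\textbf{Localization lemma} \cite{ls,kls}. Let $f_1,f_2$ be lower semicontinuous integrable functions on $\R^N$ with positive integrals. Then there are $x,y\in\R^N$ and an affine $l:[0,1]\to[0,\infty)$ with $\int_0^1l(t)^{N-1}f_j((1-t)x+ty)\,dt>0$ for $j=1,2$.

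\textbf{Concentration} \cite{ledoux}. A $\sigma$-log-concave law on $\R$ has mass at most $2e^{-\rho^2/2\sigma^2}$ at distance more than $\rho$ from its mean.

\subsection{Proof of Theorem~\ref{thm:prop}}

Put $\rho=\sigma\sqrt{2\log(2(\lambda+1)/\zeta)}$ and $s=d\rho$. Define
\[
\kappa(x)=\inf_{0<\eta<1}x^{1-\eta}e^{s^2/2\eta},\qquad R_D=\sum_{j>D}\Big(\frac{es^2}{j}\Big)^{j/2},
\]
and
\begin{equation}\label{eq:psi}
\Psi(\eps)=\inf_{D\ge0}\ \kappa\Big(T_D(2\lambda-1)\big(\kappa(\eps)+R_D\big)+R_D\Big).
\end{equation}
Both $\kappa$ and $\Psi$ are nondecreasing and right-continuous, and $\Psi(\eps)\ge\min(\eps,1)$.

We first check \eqref{eq:rate}. Let $\Lambda=\log(1/\eps)$ be large. Taking $\eta=s/\sqrt{2\Lambda}$ gives $\kappa(x)\le xe^{s\sqrt{2\Lambda}}$ for all $x\ge\eps$. For $D\ge4es^2$ we have $R_D\le(es^2/D)^{D/2}$. Hence, for any fixed $\gamma>0$, the choice $D=\lceil(2+\gamma)\Lambda/\log\Lambda\rceil$ gives $R_D\le\eps$ for small $\eps$. It follows that
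\[
\Psi(\eps)\le3\eps\exp\big\{D\arccosh(2\lambda-1)+2s\sqrt{2\Lambda}\big\}.
\]
Since $\gamma$ is arbitrary, this proves \eqref{eq:rate}.

\medskip\noindent\textbf{Stage 1} --- \textit{Discrepancies on a segment}

\begin{lemma}\label{lem:line}
Let $\theta_0\in\R^N$, let $v$ be a unit vector, and let $I\subset[-\rho,\rho]$ be an interval of positive length. If $B(\theta_0+tv)\le\eps$ on a subset of $I$ of measure at least $|I|/\lambda$, then $B(\theta_0+tv)\le\Psi(\eps)$ on all of $I$.
\end{lemma}

\begin{proof}
Write $\E_0$ for expectation over $(Z,W)$ under $\theta_0$, and $B(t)=B(\theta_0+tv)$. Let $g=\langle v,Z-\theta_0\rangle$, which is standard normal, and let $L_z=\exp(zg-z^2/2)$ for $z\in\mathbb C$. For real $t$, $L_t$ is the likelihood ratio of $\theta_0+tv$ to $\theta_0$. Put $\ell_t=\E_0[L_t\mid X]$. The conditional mean of $h_j$ under $\theta_0+tv$ is $\E_0[h_jL_t\mid X]/\ell_t$. Let $b_t$ be the value of $p$ at these conditional means. Then
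\[
|b_t|\le1,\qquad B(t)=\E_0[\ell_t|b_t|].
\]

\textit{Clearing denominators.} The function $G(t)=\ell_t^db_t$ is a linear combination of products of exactly $d$ factors of the form $\E_0[hL_t\mid X]$, with $|h|\le1$. The coefficients have absolute sum at most one. The map $z\mapsto L_z$ is entire with values in $L^d$, and conditional expectation is a contraction on $L^d$. By H\"older's inequality, $G$ extends to an entire function with values in $L^1$, and for $z=x+iy$,
\[
\|G(z)\|_1\le\E_0|L_z|^d=\exp\Big(\frac{d(d-1)x^2+dy^2}{2}\Big)\le e^{d^2|z|^2/2}.
\]
Cauchy's estimate on the circle of radius $\sqrt j/d$ bounds the norm of the $j$th Taylor coefficient by $(ed^2/j)^{j/2}$. So on $[-\rho,\rho]$, $G$ is within $R_D$ of its Taylor polynomial of degree $D$.

\textit{Comparing $B(t)$ with $\|G(t)\|_1$.} By Jensen's inequality, $\E_0\ell_t^q\le e^{q(q-1)t^2/2}$ for $q\notin(0,1)$, and $\E_0\ell_t^q\le1$ for $q\in[0,1]$. Fix $\eta\in(0,1)$ and put $q_1=1+(d-1)/\eta$ and $q_2=d-(d-1)/\eta$. Since $|b_t|\le1$,
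\[
\ell_t^d|b_t|\le(\ell_t|b_t|)^{1-\eta}\,\ell_t^{\eta q_1},\qquad
\ell_t|b_t|\le(\ell_t^d|b_t|)^{1-\eta}\,\ell_t^{\eta q_2}.
\]
For $j=1,2$, both $|q_j|$ and $|q_j-1|$ are at most $d/\eta$. Thus $(\E_0\ell_t^{q_j})^\eta\le e^{s^2/2\eta}$ when $|t|\le\rho$. Applying H\"older's inequality and optimizing over $\eta$ gives
\begin{equation}\label{eq:compare}
\|G(t)\|_1\le\kappa(B(t)),\qquad B(t)\le\kappa(\|G(t)\|_1).
\end{equation}

\textit{Conclusion.} Wherever $B(t)\le\eps$, the Taylor polynomial has norm at most $\kappa(\eps)+R_D$. The Remez inequality then gives $\|G(t)\|_1\le T_D(2\lambda-1)(\kappa(\eps)+R_D)+R_D$ on $I$. The second half of \eqref{eq:compare} finishes the proof.
\end{proof}

\noindent\textbf{Stage 2} --- \textit{Reduction to a segment}

The function $B$ is continuous. Indeed, if the laws of $W$ under $\theta$ and $\theta'$ are at $L^1$ distance $\delta$, then $\E_\theta|\E_\theta[h_j\mid X]-\E_{\theta'}[h_j\mid X]|\le2\delta$, and $p$ is bounded and Lipschitz on $[-1,1]^r$.

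It suffices to prove, for $\eps>0$, that
\begin{equation}\label{eq:closed}
\mu(B>\Psi(\eps))\le\mu(B\ge\eps)^\lambda+\zeta .
\end{equation}
We then obtain \eqref{eq:prop} by applying this at $\eps'\downarrow\eps$ and using right-continuity of $\Psi$. We may also assume that $\mu$ has a positive continuous density $f$. To see this, approximate the lower semicontinuous version of $V-|\theta|^2/2\sigma^2$ from below by finite convex functions. The resulting $\sigma$-log-concave laws converge to $\mu$ in total variation.

Suppose that \eqref{eq:closed} fails. Then some $u\in(0,1)$ satisfies $\mu(B\ge\eps)<u$ and $\mu(B>\Psi(\eps))>u^\lambda+\zeta$. Apply the localization lemma to the lower semicontinuous functions
\[
\big(u-\mathbf 1\{B\ge\eps\}\big)f,\qquad\big(\mathbf 1\{B>\Psi(\eps)\}-u^\lambda-\zeta\big)f .
\]
We obtain a probability measure $\nu$ on a segment, with density proportional to $l^{N-1}f$, such that
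\begin{equation}\label{eq:needle}
\nu(B\ge\eps)<u,\qquad\nu(B>\Psi(\eps))>u^\lambda+\zeta .
\end{equation}
The segment is not a single point, because $B>\Psi(\eps)$ implies $B>\eps$. Parametrize it by arc length, with the origin at the mean of $\nu$. Then $\nu$ is $\sigma$-log-concave.

Let $J$ be the part of the segment in $[-\rho,\rho]$, and let $\nu_J$ be $\nu$ conditioned on $J$. By concentration, $\nu$ and $\nu_J$ differ by at most $\zeta'=\zeta/(\lambda+1)$ on every set. Put $S=\{t\in J:B(t)\ge\eps\}$. By Lemma~\ref{lem:line}, every $t\in J$ with $B(t)>\Psi(\eps)$ belongs to $S_\lambda$. The dilation lemma gives
\[
\nu(B>\Psi(\eps))\le\zeta'+\nu_J(S)^\lambda\le\zeta'+\min(1,u+\zeta')^\lambda\le u^\lambda+(\lambda+1)\zeta' .
\]
This contradicts \eqref{eq:needle}. \qed

\subsection{Proofs of Theorem~\ref{thm:alg} and Corollary~\ref{cor:graph}}

Extend $\omega$ by the value one on $[1,\infty)$. It is nondecreasing and subadditive, and $\omega(u)\ge u$ on $[0,1]$. Also $\beta(\lambda)=\max_v(1-v^{1/\lambda})^m\omega(v)$, and this maximum is attained in $(0,1)$. So $\beta$ is continuous and strictly decreasing, and it tends to zero by Dini's theorem.

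\begin{proof}[Proof of Theorem~\ref{thm:alg}]
\textbf{(1)} Suppose that $\mathcal E$ holds and $\tau(\tho)\notin\hat C$. Then some candidate $k$ passed the test and has $|\tau^{(k)}(\tho)-\tau(\tho)|>\Psi(\eps)/\hat q_k$. By \eqref{eq:link} and \eqref{eq:inputs},
\begin{equation}\label{eq:bad}
\max_{i\le m}B_k(\theta_i)\le\eps\quad\text{and}\quad B_k(\tho)>\Psi(\eps).
\end{equation}
Let $u=\mu(B_k>\eps)$. By independence and Theorem~\ref{thm:prop}, this event has probability at most $(1-u)^m\omega(u^\lambda+\zeta)\le\beta(\lambda)+\omega(\zeta)$. A union bound over $k$ gives the claim.

\textbf{(2)} Let $b=\max_iB_k(\theta_i)$ and $S(t)=\mu(B_k>t)$. On $\mathcal E$ we have $\eps_k\ge b$, so an error caused by candidate $k$ implies $B_k(\tho)>\Psi(b)$. This has probability at most $\E\,\omega(S(b)^\lambda)+\omega(\zeta)$. Each $S(B_k(\theta_i))$ is stochastically at most uniform. Hence $S(b)$ is stochastically at most the minimum of $m$ independent uniforms, whose density is $m(1-u)^{m-1}$.

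\textbf{(3)} On $\mathcal E$, a valid candidate has $\hat B_{ki}\le2d\Delta_n$, so it passes. For large $n$, $q_k(\tho)\ge q_0$ gives $\hat q_k\ge q_0/2$ and $\hat U_k-\hat L_k=O(\Delta_n)$. The length is therefore $O(\Delta_n+\Psi(2d\Delta_n))$. Now apply \eqref{eq:rate}, with $\Delta_n\asymp\sqrt{\log n/n}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
There are finitely many acyclic directed mixed graphs on the observed variables. Take as candidates the formulas returned by the identification algorithm on those graphs where it succeeds. Each interventional probability in such a formula is built from cell probabilities by sums, products and quotients. So each candidate is a ratio estimator whose denominator is a nonzero polynomial with nonnegative coefficients. This denominator is bounded below when all cells exceed $p_0$. If the algorithm succeeds on the latent projection of the true graph, the corresponding candidate is valid. Apply Theorem~\ref{thm:alg} with $\alpha_0=1/n$, choosing $\lambda,\zeta$ so that $K(\beta(\lambda)+\omega(\zeta))\le\alpha/2$.
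\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

\textit{Upper bounds.} The denominator of the stratified estimator is a constant multiple of $\prod_{x,a}\P_\theta(X=x,A=a)$, which is bounded below on $\mathcal V$. If $c>c^*$, choose $\lambda>\lambda^*$ with $\arccosh(2\lambda-1)<c$, and $\zeta$ with $\beta(\lambda)+\omega(\zeta)<\alpha$. Theorem~\ref{thm:alg} then shows that $r_n$ is attainable.

If $\beta(1)<\alpha$, run the algorithm with $\Psi(\eps)=\eps=2d\Delta_n$. The event \eqref{eq:bad} has probability at most $\beta(1)$. Let $\alpha_0\to0$ so slowly that $\Delta_n=o(\min(r_n,1))$. The intervals are honest, and on $\mathcal V$ their length is $O(\Delta_n)$ with probability tending to one.

\textit{Lower bound: the mechanism distributions.} Let $c<c^*$. Choose $\lambda\in(1,\lambda^*)$ and $\gamma\in(0,1)$ with $(1-\gamma)\arccosh(2\lambda-1)>c$. Since $\beta(\lambda)>\alpha$, some $u\in(0,1)$ has $(1-u)^m\omega(u^\lambda)>\alpha$.

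Take $N=1$, and let $\mu$ have density proportional to $\exp(-\theta/\delta-\theta^2/2\sigma^2)$ on $[0,\infty)$. Define $\muo([x,\infty))=\omega(\mu([x,\infty)))$. The density of $\muo$ with respect to $\mu$ is $\omega'(\mu([\theta,\infty)))$. Here $\omega'$ is nonincreasing and its argument is uniform under $\mu$. Hence $\muo(S)\le\int_0^{\mu(S)}\omega'=\omega(\mu(S))$, as required.

Put $x_0=\delta\log(1/u)$. As $\delta\to0$, the law of $\theta/\delta$ tends to the standard exponential law. So $\mu([0,x_0])\to1-u$ and $\mu([\lambda x_0,\infty))\to u^\lambda$. We can therefore fix $\delta$ and $x_1<\infty$ such that
\[
\Omega=\{\theta_1,\dots,\theta_m\in[0,x_0],\ \tho\in[\lambda x_0,x_1]\}
\]
has probability greater than $\alpha$. These choices do not depend on $n$.

\textit{A bias that the trial cannot see.} Let $D=\lfloor(1-\gamma)\log n/\log\log n\rfloor$ and $\eps_n=1/(\sqrt n\log n)$. Write
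\[
P(\theta)=T_D(2\theta/x_0-1)=\sum_{j\le D}c_j\theta^j .
\]
The Chebyshev recurrence gives $\sum_j|c_j|\le C^D$, where $C$ denotes constants independent of $n$. Let $g$ be standard normal, let $\mathrm{He}_j(z)=\E(z+ig)^j$ be the Hermite polynomials, and put $H=\sum_jc_j\mathrm{He}_j$. Then $\E H(\theta+g)=P(\theta)$, and Minkowski's inequality gives $|H(z)|\le C^D(|z|+\sqrt D)^D$. Define
\[
F_n(z)=\eps_nH(z)\,\mathbf 1\{|z|\le2\sqrt{D\log D}\},\qquad f_n(\theta)=\E F_n(\theta+g).
\]
We have $\sup|F_n|\le\eps_nD^{(1+o(1))D/2}\le n^{-\gamma/2+o(1)}$, which is at most one for large $n$. For $\theta\in[0,x_1]$, the Cauchy--Schwarz inequality gives
\[
|f_n(\theta)/\eps_n-P(\theta)|\le C^DD^{D/2}\exp\big\{-(2\sqrt{D\log D}-x_1)^2/4\big\}\to0 .
\]
Thus, for large $n$ and on $\Omega$,
\begin{equation}\label{eq:gap}
|f_n(\theta_i)|\le2\eps_n\quad(i\le m),\qquad f_n(\tho)\ge\eps_n\big(T_D(2\lambda-1)-1\big)=:s_n .
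\end{equation}
By the choice of $\lambda$ and $\gamma$, $r_n/s_n\to0$.

\textit{The models.} For $w\in[0,1]$ define a kernel as follows. Draw $X$ uniformly and a hidden fair coin $U\in\{0,1\}$, independently of each other and of $Z$. Set $A=U$ in the observational study. Let $Y_0=0$, and let $Y_1$ be Bernoulli with mean $\frac12+\frac w2(1-U)F_n(Z)$. Then $\tau(\theta)=\frac12+\frac w4f_n(\theta)$.

The observational law depends on neither $w$ nor $\theta$. The model with $w=0$ lies in $\mathcal V$, and its data have a law $\P^0$ that does not depend on the parameters. Given any parameters in $\Omega$, \eqref{eq:gap} and Pinsker's inequality show that the data under any $w$ are within $O(\sqrt n\,\eps_n)=o(1)$ of $\P^0$ in total variation.

Suppose that $\P^0(|C_n|>r_n)\to0$. We average over $w$, as in \cite{pratt}. Uniformly over parameters in $\Omega$,
\[
\int_0^1\P^w\big(\tau(\tho)\in C_n\mid\theta_1,\dots,\theta_m,\tho\big)\,dw
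\le o(1)+\P^0(|C_n|>r_n)+\frac{4r_n}{s_n}\to0 .
\]
So for each large $n$, some $w$ has non-coverage at least $\P(\Omega)-o(1)$. Since $\P(\Omega)>\alpha$, the sequence $C_n$ is not honest. \qed

\medskip
For Remark~\ref{rem:sigma}, choose $u$ with $(1-u)^m\omega(u)>\alpha$. Use $F_n(z)=\mathbf 1\{z>0\}$, so that $f_n=\Phi$. Let $\mu$ be Gaussian with standard deviation $\log n$ and $\mu([0,\infty))=u$, and define $\muo$ as before. The event $\{\max_i\theta_i\le-2\sqrt{\log n},\ \tho\ge0\}$ has probability tending to $(1-u)^m\omega(u)$. On it, $f_n(\theta_i)\le n^{-2}$ and $f_n(\tho)\ge1/2$. The same averaging argument applies.

\subsection{Proof of Theorem~\ref{thm:indep}}

Let $\nu_j$ be the reference law of block $j$, and write $\mu_j=M^{-1}\nu_j+(1-M^{-1})\nu_j'$ for a probability measure $\nu_j'$. Construct $(\theta,\theta')$ independently over blocks. With probability $1/M$, draw the two copies of block $j$ independently from $\nu_j$. Otherwise give them a common value drawn from $\nu_j'$. Both vectors have law $\mu$.

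Let $f$ be a function of block $j$ with mean zero under $\mu_j$. Since $\nu_j\ge\mu_j/M$,
\[
0\le\E f(\theta)f(\theta')=\E f^2-M^{-1}\mathrm{Var}_{\nu_j}f\le(1-M^{-2})\E f^2 .
\]
So the self-adjoint Markov operator of each block has norm at most $1-M^{-2}$ on functions of mean zero. The same holds for their tensor product, as in \cite{witsenhausen}. Applying this to an indicator gives
\begin{equation}\label{eq:flow}
\P(\theta\in S,\ \theta'\notin S)\ge M^{-2}\mu(S)(1-\mu(S)).
\end{equation}

Now condition on which blocks are common and on their values, and absorb those blocks into the kernel. The remaining coordinates of $\theta$ and $\theta'$ are independent draws from a $\sigma$-log-concave law. Theorem~\ref{thm:prop}, with $1/\lambda=\zeta=a^2/4M^2$, gives for every $t\ge0$
\begin{equation}\label{eq:jump}
\P\big(B(\theta)\le t,\ B(\theta')>\Psi(t)\big)\le\max_u(1-u)u^\lambda+\zeta\le a^2/2M^2 .
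\end{equation}
(If all blocks are common, the event is empty.)

Put $t_0=\eps$, $t_{l+1}=\max(t_l,\Psi(t_l))$ and $S_l=\{B\le t_l\}$. As long as $a\le\mu(S_l)\le1-a$, subtracting \eqref{eq:jump} from \eqref{eq:flow} gives $\mu(S_{l+1}\setminus S_l)\ge a^2/2M^2$. Hence $\mu(S_0)\ge a$ implies $\mu(S_L)\ge1-a$ for $L=\lceil2M^2/a^2\rceil$. Take $\tilde\Psi(\eps)=t_L$. Its rate follows from $L$ applications of \eqref{eq:rate}. Finally, the event \eqref{eq:bad} with $\tilde\Psi$ in place of $\Psi$ has probability at most $\max(a^m,\omega(a))=\omega(a)$. \qed

\subsection{Proof of Theorem~\ref{thm:adv}}

The polynomial defining $B$ is the expectation of a function of $d$ independent records that is bounded by one. The average of their $d$ latent vectors is sufficient for $\theta$. Condition on this average, translate by $\bar\theta$, and rescale $\theta$, $\sigma$ and $R$ by $\sqrt d$. We may then assume that $\bar\theta=0$ and $B=|f|$, where $f(\theta)=\E F(\theta+g)$, $g\sim\cN(0,I_N)$ and $|F|\le1$. The function $f$ is entire.

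Suppose that the set in the theorem has measure greater than $\alpha$. Then $\mu(B>\eps)<1-\alpha$. Let $\theta,\theta'$ be independent draws from $\mu$. Choosing from a countable dense set, we obtain a measurable $\xi=\xi(\theta)$ with $|\xi|\le R$ and $\P(|f(\theta+\xi)|>\eps^{1-\gamma})>\alpha$. For $\phi\in\mathbb C$ put
\[
z_\phi=\theta\cos\phi+\theta'\sin\phi,\qquad\psi(\phi)=f(z_\phi+\xi\cos\phi).
\]
We show that $|\psi(0)|\le\eps^{1-\gamma}$ with probability at least $1-\alpha$ when $\eps$ is small, which is a contradiction.

\textit{$\psi$ is bounded near zero.} Let $H_a$ be the orthonormal Hermite polynomials, indexed by multi-indices. Expanding $F$ under $\cN(0,(1+\sigma^2)I)$ gives
\[
f(z)=\sum_ac_a\varrho^{|a|}H_a(z/\sigma),\qquad\sum_ac_a^2\le1,\qquad\varrho^2=\frac{\sigma^2}{1+\sigma^2},
\]
with locally uniform convergence on $\mathbb C^N$. Put $\chi=|\cos\phi|^2+|\sin\phi|^2=\cosh(2\operatorname{Im}\phi)$. The Hermite generating function shows that the variables $H_a(z_\phi/\sigma)$ are orthogonal, with $\E|H_a(z_\phi/\sigma)|^2=\chi^{|a|}$. Differentiating term by term and using Fatou's lemma, we get for the Hilbert--Schmidt norms of the derivatives
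\[
\E\sum_{j\ge0}\frac{\|\nabla^jf(z_\phi)\|^2}{2^jj!}
\le\sum_ac_a^2\varrho^{2|a|}\sum_j\binom{|a|}{j}\frac{\chi^{|a|-j}}{(2\sigma^2)^j}
=\sum_ac_a^2\Big(\varrho^2\Big(\chi+\frac1{2\sigma^2}\Big)\Big)^{|a|}.
\]
Fix $\phi_0\in(0,1)$ with $\cosh(4\phi_0)\le1+1/2\sigma^2$. For $|\phi|\le2\phi_0$ the last sum is at most one. Taylor expansion at $z_\phi$ and the Cauchy--Schwarz inequality then give $\E|\psi(\phi)|^2\le\exp(2R^2\cosh4\phi_0)$. By the mean value inequality on discs of radius $\phi_0$ and Markov's inequality, there is $M_0=M_0(\sigma,R,\alpha)$ such that $\sup_{|\phi|\le\phi_0}|\psi|\le M_0$ with probability at least $1-\alpha/2$.

\textit{$\psi$ is small on much of an interval.} Fix $\delta<\phi_0/4$ so small that $\log14\le\frac\gamma2\log(\phi_0/2\delta)$. For real $\phi\in[\delta,2\delta]$, $z_\phi$ has law $\mu$, and given $\theta$ it is Gaussian with covariance $\sigma^2\sin^2\phi\,I$. By convexity of relative entropy, the law of $z_\phi+\xi\cos\phi$ has relative entropy at most $\mathcal K=R^2\cot^2\delta/2\sigma^2$ with respect to $\mu$. It therefore gives any set $S$ probability at most $(\mathcal K+\log2)/\log(1/\mu(S))$.

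Take $S=\{B>\Psi(\eps)\}$. By Theorem~\ref{thm:prop}, $\mu(S)\le(1-\alpha)^\lambda+\zeta$. So we can fix $\lambda$ and $\zeta$, independently of $\eps$, such that $\P(|\psi(\phi)|>\Psi(\eps))\le\alpha/4$ for each such $\phi$. By Markov's inequality, with probability at least $1-\alpha/2$ we have $|\psi|\le\Psi(\eps)$ on half of $[\delta,2\delta]$, which is a quarter of $[0,2\delta]$.

\textit{Conclusion.} Suppose that both events hold. On $[0,2\delta]$, $\psi$ is within $M_0(2\delta/\phi_0)^D$ of its Taylor polynomial of degree $D$. Since $T_D(7)\le14^D$, the Remez inequality gives
\[
|\psi(0)|\le14^D\big(\Psi(\eps)+M_0(2\delta/\phi_0)^D\big).
\]
For $D=\lceil\log(1/\eps)/\log(\phi_0/2\delta)\rceil$, this is at most $14\eps^{-\gamma/2}(\Psi(\eps)+M_0\eps)$. By \eqref{eq:rate}, it is at most $\eps^{1-\gamma}$ for all $\eps$ below a threshold that depends only on $(d,\sigma,R,\alpha,\gamma)$. \qed

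\subsection{Proof of Theorem~\ref{thm:fail}}

\textit{The model.} Let $Z\sim\cN(\theta,1)$ and let $g$ be an independent standard normal. The covariates are $X=(|Z|,\,g-Z)$, and the hidden confounder is $U=\operatorname{sign}Z$. Given $(Z,g)$, draw $A$ and $Y_1$ independently. Let $A=1$ with probability $2/3$ if $U=1$, and with probability $1/3$ otherwise. Let $Y_0=0$, and let $Y_1$ be Bernoulli with mean $(1+Uw(X))/2$, for a function $|w|\le1$ chosen below.

Write $x=(s,v)$, $t=s(\theta-v)$ and $f(s,v)=(2\pi)^{-1}e^{-s^2-v^2/2}$. The joint density of $X=x$ and $U=\pm1$ is $e^{-\theta^2/2}f(s,v)e^{\pm t}$. With $k=\frac12\log2$, it follows that
\[
\E_\theta[U\mid X]=\tanh t,\qquad\E_\theta[U\mid X,A=1]=\tanh(t+k).
\]
The conditional bias is $w/2$ times the difference of these, and that difference is $\sinh k/(\cosh t\cosh(t+k))$. The density of $X$ is $2e^{-\theta^2/2}f\cosh t$. So the average bias is
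\begin{equation}\label{eq:avgbias}
\mathrm{bias}(\theta)=e^{-\theta^2/2}\sinh k\int_0^\infty\!\!\int_\R f(s,v)\,w(s,v)\sech\big(s(\theta-v)+k\big)\,dv\,ds .
\end{equation}

\textit{The target function.} Let $\psi$ be the density of the positive stable law with Laplace transform $\exp(-z^{3/4})$. It is zero on $(-\infty,0]$ and positive on $(0,\infty)$. With $c_1=\cos(3\pi/8)$ and $c_2=\sin(3\pi/8)$, Fourier inversion gives
\[
\psi(\theta)=\frac1\pi\int_0^\infty e^{-c_1y^{3/4}}\cos(y\theta-c_2y^{3/4})\,dy .
\]
Substitute $y=(s-1)^3$. Then $e^{-\theta^2}\psi(\theta)=\int_1^\infty G_s(\theta)\,ds$, where
\[
G_s(z)=\frac3\pi(s-1)^2e^{-c_1y^{3/4}}e^{-z^2}\cos(yz-c_2y^{3/4}).
\]
Each $G_s$ is entire and real on $\R$. On the strip $|\operatorname{Im}z|\le\pi/2s$,
\begin{equation}\label{eq:strip}
s|G_s(z)|\le Cs^3\exp\Big(-c_1(s-1)^{9/4}+\frac{\pi s^2}2-(\operatorname{Re}z)^2\Big)\le C'e^{-s^2-(\operatorname{Re}z)^2}.
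\end{equation}
Integrating $sG_s(z)/\sinh(s(z-\theta))$ around the boundary of this strip gives, by the residue theorem,
\[
G_s(\theta)=\int_\R H(s,x)\sech(s(\theta-x))\,dx,\qquad H(s,x)=\frac s\pi\operatorname{Re}G_s\Big(x+\frac{i\pi}{2s}\Big).
\]

\textit{Choice of $w$.} Set $w(s,v)=c\,H(s,v-k/s)/f(s,v)$ for $s\ge1$, and $w=0$ otherwise. By \eqref{eq:strip},
\[
|w(s,v)|\le2cC'\exp\big(v^2/2-(v-k/s)^2\big),
\]
which is at most one for a small constant $c>0$. Substituting $x=v-k/s$ in \eqref{eq:avgbias} gives
\[
\mathrm{bias}(\theta)=c\sinh k\;e^{-3\theta^2/2}\,\psi(\theta).
\]
This is zero for $\theta\le0$ and positive for $\theta>0$. \qed

\end{document}
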